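\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\bar{x}}
\newcommand{\Sloc}{S_{\rm loc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A projection algorithm for point-to-set variational inequalities without dual solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

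\begin{abstract}
We propose a projection-type algorithm for non-monotone variational inequalities with point-to-set operators, and show that the entire sequence of its iterates converges to a solution. The operator is outer-semicontinuous and convex-valued, and each evaluation supplies a single, locally bounded, element of its value. Inner-semicontinuity is not needed, and the dual (Minty) problem may have no solution. In $\RR^n$ it suffices that the dual inequality hold near one point up to a higher-order error. This is true of every solvable problem with a locally H\"older or hypomonotone operator. We determine exactly which families of error terms a deterministic method can handle, and our algorithm handles each of them. When there is no error term, we obtain norm convergence in reflexive Banach spaces. We also prove that convexity of the values cannot be dispensed with.
\end{abstract}

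\section{Introduction}

Since the work of Hartman and Stampacchia \cite{HS}, variational inequalities have served as a common language for optimality and equilibrium conditions. Let $X$ be a reflexive real Banach space, the main case being $X=\RR^n$. Given a nonempty closed convex set $C\subseteq X$ and an operator $T:C\rightrightarrows X^*$, the problem is to
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ for which some } u_*\in T(x_*) \text{ satisfies } \la u_*,y-x_*\ra\ge0\quad\forall y\in C .
\end{equation}
The associated \emph{dual}, or Minty, problem is to
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ with } \la u,y-x_*\ra\ge0\quad\forall y\in C,\ \forall u\in T(y).
\end{equation}
We write $S_*$ and $S_0$ for the respective solution sets.

Burachik and D\'iaz Mill\'an \cite{BD} gave a projection algorithm whose whole sequence converges to a point of $S_*$, provided that $X=\RR^n$, that $T$ is locally bounded and both inner- and outer-semicontinuous, and that $S_0\ne\emptyset$. Their linesearch examines the entire set $T(y)$ at each trial point, and they left open the construction of an implementable one. Two of their hypotheses exclude simple problems. The subdifferential of $|\cdot|$ is not inner-semicontinuous, and $T(x)=-x$ on $\RR$ has a solution but no dual solution.

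In this paper we replace \eqref{dual} by the local and relaxed inequality
\begin{equation}\label{relaxed}
\la u,y-x_*\ra\ge-\omega(\|y-x_*\|)\,\|y-x_*\|\quad\text{for all $y\in C$ near $x_*$ and all $u\in T(y)$},
\end{equation}
where $\omega(t)\to0$ as $t\downarrow0$. Our main result, Theorem \ref{main}, has the following consequences.
\begin{enumerate}[label=(\roman*)]
\item In $\RR^n$, the whole sequence converges to a solution as soon as one point satisfies \eqref{relaxed}, for parameters suited to $\omega$. One fixed choice of parameters serves all $\omega(t)=Lt^\nu$ with $L,\nu>0$. For locally H\"older or hypomonotone operators, the hypothesis $S_0\neq\emptyset$ is thus replaced by the necessary condition $S_*\ne\emptyset$, and $C$ may be unbounded.
\item For convex-valued operators, inner-semicontinuity is removed, and the linesearch uses one element of $T(y)$ per trial point. Continuous operators with nonconvex values are also covered, given the access to $T(y)$ assumed in \cite{BD}. Hence every problem covered by the theorem of \cite{BD} is included.
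\item Convergence holds in norm in any reflexive space if $S_0\ne\emptyset$, and in any separable reflexive space if \eqref{relaxed} holds with $\omega=0$.
\end{enumerate}
Theorem \ref{optimal} shows that (i) is best possible. If any deterministic method converges for a given family of functions $\omega$, even just for continuous point-to-point operators on a square, then so does ours, in every dimension. It follows that no method converges for all continuous operators on the square. We deduce that no method using one element per evaluation converges under the hypotheses of \cite{BD} alone. For this kind of access, the question raised in \cite{BD} therefore has a positive answer for convex values and a negative one in general.

Whole-sequence convergence under $S_0\neq\emptyset$ was obtained by Ye and He \cite{YH} for continuous point-to-point operators. Later work includes inertial methods for continuous point-to-set operators in $\RR^n$ \cite{IS}, and Hilbert space methods under weak continuity assumptions \cite{DK}. Approximate solutions can be found in polynomial time for Lipschitz operators \cite{AFSZ}, and with polynomially many resolvent calls for point-to-set operators \cite{SFJ}. These guarantees rest on a global dual solution, or on the weak Minty condition \cite{DDJ} with a small parameter. The recent method of \cite{DM} converges strongly for point-to-set operators, but it needs maximal monotonicity and an oracle that approximates the dual gap. We know of no earlier whole-sequence convergence theorem under \eqref{relaxed}.

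Several of our tools are classical. Our linesearch is closest to the auxiliary procedure of Konnov \cite{K98,K01}, which collects elements of $T$ at nearby points in the manner of Wolfe \cite{W}. For upper-semicontinuous operators with convex compact values in $\RR^n$ and $S_0\ne\emptyset$, Konnov obtains a cluster point in $S_*$, and convergence when $S_0=S_*$. Projecting a fixed point onto shrinking sets is taken from \cite{TTK,BD}. Discarding regions by means of a modulus of continuity goes back to covering methods \cite{P}. Following the first surviving branch of a tree is the usual proof of K\"onig's lemma; see \cite{BLMP} for the relation of that lemma to fixed point computation. Inequalities like \eqref{relaxed} appear in existence theory, with $\omega=0$ in \cite{AH} and with linear $\omega$ in \cite{BZN}. Our negative results use an adversary, as do the complexity bounds of \cite{HPV}.

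Section \ref{preli} collects definitions and auxiliary results. Section \ref{algo} describes the linesearch and the algorithm, and Section \ref{conver} proves convergence. Examples and the optimality results are in Section \ref{sharp}, and Section \ref{conclu} closes with open questions.

\section{Preliminaries}\label{preli}

We write $\la\cdot,\cdot\ra$ for the duality pairing and $B[x,r]$ for a closed ball. The space $\RR^n$ carries the Euclidean norm. We take the norm of $X$ to be strictly convex and to have the Kadec--Klee property: $x^k\rightharpoonup x$ and $\|x^k\|\to\|x\|$ imply $x^k\to x$. Hilbert norms have both properties, and every reflexive space has an equivalent norm with both \cite{Tr}. A nonempty closed convex set $K$ then has a unique point $P_K(x)$ nearest to $x$.

\begin{definition}
The operator $T:C\rightrightarrows X^*$ is
\begin{enumerate}[label=(\alph*)]
\item \emph{outer-semicontinuous} (OSC) if $y^k\to y$ in $C$, $u^k\in T(y^k)$ and $u^k\rightharpoonup u$ imply $u\in T(y)$;
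\item \emph{inner-semicontinuous} (ISC) if, whenever $y^k\to y$ in $C$ and $u\in T(y)$, there are $u^k\in T(y^k)$ with $u^k\to u$;
\item \emph{hypomonotone} if every point of $C$ has a neighbourhood on which, for some $L\geq 0$, $\la u-v,y-x\ra\ge-L\|y-x\|^2$ for all $u\in T(y)$ and $v\in T(x)$.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{gauge} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=0$. The set $S_\omega$ consists of the points $x_*\in C$ for which there is $r>0$ such that the inequality in \eqref{relaxed} holds for all $y\in C\cap B[x_*,r]$ and $u\in T(y)$. For $\omega=0$ we denote this set by $\Sloc$.
\end{definition}

Clearly $S_0\subseteq\Sloc\subseteq S_\omega$. The next result shows how little separates $S_\omega$ from $S_*$.

\begin{proposition}\label{when}
Let $x_*\in S_*$.
\begin{enumerate}[label=\rm(\alph*)]
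\item Let $T=F+A$, where $A$ is monotone and $F$ is point-to-point with $\|F(y)-F(x_*)\|\le\omega(\|y-x_*\|)$ for $y\in C$ near $x_*$. Then $x_*\in S_\omega$. Such a gauge exists whenever $F$ is continuous at $x_*$.
\item If $T$ is hypomonotone, then $x_*\in S_\omega$ with $\omega(t)=Lt$ for some $L\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $u_*$ as in \eqref{prob}, we have $\la u,y-x_*\ra\ge\la u-u_*,y-x_*\ra$ for $y\in C$ and $u\in T(y)$. This gives (b). In (a), the right-hand side is at least $\la F(y)-F(x_*),y-x_*\ra$, which gives \eqref{relaxed}. If $F$ is continuous at $x_*$, take $\omega(t)=\min\{1,\sup_{y\in C\cap B[x_*,t]}\|F(y)-F(x_*)\|\}$.
\end{proof}

\subsection{Two auxiliary results}

The first is a special case of the minimax theorem \cite{Si}.

\begin{fact}\label{minimax}
Let $U\subseteq X^*$ be convex and weakly compact, and let $Z\subseteq X$ be nonempty and convex. If for each $z\in Z$ there is $u\in U$ with $\la u,z\ra\ge0$, then a single $u\in U$ satisfies this for all $z\in Z$.
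\end{fact}

The second is the well-known principle behind shrinking projections. We include its short proof.

\begin{lemma}\label{nested}
Let $K_0\supseteq K_1\supseteq\cdots$ be nonempty closed convex sets, and let $x\in X$. If the sequence $p^j:=P_{K_j}(x)$ is bounded, then it converges in norm to a point of $K:=\bigcap_jK_j$.
\end{lemma}

\begin{proof}
The numbers $\|p^j-x\|$ increase to a finite limit $\rho$. Every subsequence of $(p^j)$ has a further subsequence that converges weakly, say to $p$. Each $K_j$ is weakly closed, so $p\in K$, and $\rho\le\dist(x,K)\le\|p-x\|\le\rho$. Thus $p=P_K(x)$, and the Kadec--Klee property gives norm convergence along this subsequence. The limit is always the same, so $p^j\to P_K(x)$.
\end{proof}

\section{The linesearch and the algorithm}\label{algo}

Our assumptions on $T$, and on the way it is evaluated, are as follows.
\begin{enumerate}[leftmargin=0.6in]
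\item[(A1)] $T$ has nonempty values. Called at $y\in C$, an \emph{oracle} answers with some element of $T(y)$, which may vary from call to call.
\item[(A2)] Every point of $C$ has a neighbourhood on which the answers of the oracle are uniformly bounded.
\item[(A3)] $T$ is OSC and has convex values.
\end{enumerate}
If $T$ is locally bounded, every oracle satisfies (A2).

The linesearch keeps the stepsize fixed and uses each rejected answer to correct the direction ({\bf B} stands for \emph{bundle}).

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Linesearch B.} {\bf Input:} $x\in C$ and $\alpha,\eps\in(0,1]$.

\smallskip
Put $D_0:=\{d: x+d\in C,\ \|d\|\le1\}$. For $i=0,1,2,\dots$:
\begin{enumerate}[itemsep=0pt]
\item Put $d^i:=P_{D_i}(0)$ and $y^i:=x+\alpha d^i\in C$. Obtain $u^i\in T(y^i)$ from the oracle.
\item If $\|u^i\|>1/\eps$, return \emph{null}.
\item If $\la u^i,d^i\ra\le-\eps/2$, return the pair $(y^i,u^i)$.
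\item Put $D_{i+1}:=\{d\in D_i:\la u^i,d\ra\le-\eps\}$. If $D_{i+1}=\emptyset$, return \emph{null}.
\end{enumerate}
\end{minipage}}\end{center}

To include the nonconvex values permitted in \cite{BD}, we allow an alternative to (A3).
\begin{enumerate}[leftmargin=0.6in]
\item[(A3$'$)] $X=\RR^n$, $T$ is OSC and ISC, and the oracle answers with an element satisfying the inequality in line 3 whenever $T(y^i)$ contains one.
\end{enumerate}
Searching $T(y)$ for a solution of one linear inequality is exactly what the linesearch of \cite{BD} requires. No such search is needed under (A3).

\begin{lemma}\label{finite}
Under {\rm(A1)}, Linesearch B terminates. If $X$ is a Hilbert space and the answers have norm at most $M$, it makes at most $1+4M^2/\eps^2$ oracle calls.
\end{lemma}

\begin{proof}
If $d^{i+1}$ is defined, then $\|u^i\|\le1/\eps$, $\la u^i,d^i\ra>-\eps/2$ and $\la u^i,d^{i+1}\ra\le-\eps$. Hence
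\begin{equation}\label{move}
\eps/2<\la u^i,d^i-d^{i+1}\ra\le\|u^i\|\,\|d^i-d^{i+1}\|.
\end{equation}
An infinite run would therefore have $\|d^i-d^{i+1}\|>\eps^2/2$ for all $i$, contrary to Lemma \ref{nested}. In a Hilbert space, $d^{i+1}\in D_i$ gives $\|d^{i+1}\|^2\ge\|d^i\|^2+\|d^{i+1}-d^i\|^2$. By \eqref{move}, each pass then increases $\|d^i\|^2$ by more than $\eps^2/(4M^2)$, and $\|d^i\|\le1$.
\end{proof}

To a pair $(y,u)$ returned by the linesearch we associate the shifted halfspace
\begin{equation}\label{half}
H(y,u,\alpha,\eps):=\{z\in X:\la u,z-y\ra\le\alpha\eps/4\}.
\end{equation}
The shift will absorb the error in \eqref{relaxed}. It is small enough that $x$ is still cut off.

\begin{lemma}\label{cut}
If Linesearch B returns $(y,u)$ on input $(x,\alpha,\eps)$, then $\|y-x\|\le\alpha$, and $\|z-x\|\ge\alpha\eps^2/4$ for all $z\in H(y,u,\alpha,\eps)$.
\end{lemma}

\begin{proof}
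The first claim follows from $\|d^i\|\le1$. Line 3 gives $\la u,x-y\ra\ge\alpha\eps/2$, so $\la u,x-z\ra\ge\alpha\eps/4$. Line 2 gives $\|u\|\le1/\eps$, and the second claim follows.
\end{proof}

The \emph{parameters} of the algorithm are two sequences $(\alpha_m)_{m\in\NN}$ and $(\eps_m)_{m\in\NN}$ in $(0,1]$ that tend to zero. A gauge $\omega$ is \emph{admissible} for them if
\begin{equation}\label{admissible}
8\,\omega(2\alpha_m)\le\eps_m\quad\text{for all large }m.
\end{equation}
For $\alpha_m=2^{-m}$ and $\eps_m=1/(m+1)$, every gauge with $\omega(t)=o(1/\log(1/t))$ is admissible, and in particular every $Lt^\nu$.

The algorithm maintains an ordered list of \emph{cells}. A cell is a pair $(K,m)$, where $K\subseteq C$ is nonempty, closed and convex, and $m\in\NN$. There are three variants (\emph{global}, \emph{local} and \emph{relaxed}), which differ in the initial list and in the \emph{refinement} of a cell.
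\begin{enumerate}[leftmargin=0.6in]
\item[(G)] The initial list is the single cell $(C,0)$. The refinement of $(K,m)$ is $(K,m+1)$.
\item[(L)] Here $X$ is separable. Fix a dense sequence $(w^i)$ in $C$. The initial list is an enumeration, generated as needed, of the cells $(C\cap B[w^i,\alpha_m/2],m)$ with $i,m\in\NN$. Refinement is as in (G).
\item[(R)] Here $X=\RR^n$, and the initial list is as in (L). The refinement of $(K,m)$ consists of the finitely many cells $(K',m+1)$, in any fixed order, where $K'$ runs over the nonempty intersections of $K$ with the closed cubes of diameter $\alpha_{m+1}$ of a regular grid.
\end{enumerate}

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm B.}

\smallskip
{\bf Initialization:} Choose $x^0\in C$, form the initial list, and put $k=1$.

\smallskip
{\bf Step 1:} Remove the first cell $(K,m)$ from the list. Put $x^k:=P_K(x^0)$ and run Linesearch B on $(x^k,\alpha_m,\eps_m)$.

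\smallskip
{\bf Step 2:} If it returns $(y,u)$, place $(K\cap H(y,u,\alpha_m,\eps_m),m)$ at the head of the list, unless this intersection is empty.

\smallskip
{\bf Step 3:} If it returns null, place the refinement of $(K,m)$ at the head of the list.

\smallskip
{\bf Step 4:} Stop if the list is empty. Otherwise increase $k$ by one and return to Step 1.
\end{minipage}}\end{center}

All subproblems are convex: each involves $C$ or a translate of it, at most one ball, and finitely many halfspaces. In variant (R), every cell $(K,m)$ satisfies
\begin{equation}\label{diam}
\diam K\le\alpha_m .
\end{equation}

\section{Convergence analysis}\label{conver}

Throughout this section we assume (A1), (A2), and either (A3) or (A3$'$). We first show that null returns detect solutions in the limit.

\begin{proposition}\label{null}
Let $p^j\to\ox$ in $C$, $a_j\to0$ and $e_j\to0$. If Linesearch B returns null on $(p^j,a_j,e_j)$ for every $j$, then $\ox\in S_*$.
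\end{proposition}

\begin{proof}
The trial points of the $j$th run lie in $B[p^j,a_j]$. By (A2) there is $M$ such that, for large $j$, all answers in that run have norm at most $M<1/e_j$. These runs therefore end in line 4. Put $Z:=\{z\in C:\|z-\ox\|<1\}$. Since $C$ is convex, it suffices to find $u\in T(\ox)$ with $\la u,z-\ox\ra\ge0$ for all $z\in Z$.

{\bf Case 1:} (A3) holds. Fix $z\in Z$. For large $j$, the vector $z-p^j$ belongs to the set $D_0$ of the $j$th run, so it is removed at some pass. Hence there are $\hat y^j\in C\cap B[p^j,a_j]$ and $\hat u^j\in T(\hat y^j)$ with
\[
\|\hat u^j\|\le M,\qquad\la\hat u^j,z-p^j\ra>-e_j .
\]
A subsequence of $(\hat u^j)$ converges weakly to some $u$, and $\la u,z-\ox\ra\ge0$. Since $T$ is OSC, $u$ belongs to $U:=T(\ox)\cap B[0,M]$. The set $U$ does not depend on $z$. It is closed, convex and bounded, hence weakly compact. Fact \ref{minimax}, applied to $U$ and $Z-\ox$, gives the required element.

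{\bf Case 2:} (A3$'$) holds. The first direction of each run is $0$, so the first answer $v^j$ lies in $T(p^j)$. Passing to a subsequence, $v^j\to v\in T(\ox)$. Suppose that $\la v,z-\ox\ra=-2\gamma<0$ for some $z\in Z$. For large $j$ we have $\la v^j,z-p^j\ra\le-\gamma$, $\|z-p^j\|\le1$ and $e_j\le\gamma$, so $(e_j/\gamma)(z-p^j)\in D_1$. The $j$th run thus has a second direction $\tilde d^j$, with
\[
\|\tilde d^j\|\le e_j/\gamma,\qquad\la v^j,\tilde d^j\ra\le-e_j .
\]
Since $T$ is ISC, there are $\tilde v^j\in T(p^j+a_j\tilde d^j)$ with $\tilde v^j\to v$. For large $j$,
\[
\la\tilde v^j,\tilde d^j\ra\le-e_j+\|\tilde v^j-v^j\|\,e_j/\gamma\le-e_j/2 .
\]
By (A3$'$) the run then ends in line 3, a contradiction. So $u=v$ is the required element.
\end{proof}

We say that the cell removed in Step 1 is \emph{processed}, and we call the cells inserted in that iteration its \emph{children}. The \emph{family} of a cell consists of the cell and all its descendants. A cell is \emph{permanent} if, once it has entered the list, the list contains a member of its family at the end of every iteration. The family of any other cell disappears for good after finitely many iterations. If there is a permanent cell, the algorithm never stops.

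Each variant has its own solvability hypothesis:
\begin{equation}\label{hyp}
\text{(G): } S_0\ne\emptyset;\qquad\text{(L): }\Sloc\ne\emptyset;\qquad\text{(R): } S_\omega\ne\emptyset\text{ for some admissible }\omega .
\end{equation}

\begin{proposition}\label{survive}
Under \eqref{hyp}, some initial cell is permanent. In variant {\rm(G)}, every cell contains $S_0$.
\end{proposition}

\begin{proof}
By \eqref{dual}, every halfspace \eqref{half} contains $S_0$. This settles (G).

For (L) and (R), take $x_*\in S_\omega$ with its radius $r$, where $\omega=0$ for (L). Choose $\bar m$ such that $2\alpha_m\le r$ and $8\omega(2\alpha_m)\le\eps_m$ for all $m\ge\bar m$. Choose an initial cell $(C\cap B[w^i,\alpha_{\bar m}/2],\bar m)$ that contains $x_*$. It is enough to show that, when a member $(K,m)$ of its family with $x_*\in K$ is processed, one of its children contains $x_*$.

This is clear in Step 3, where the children cover $K$. In Step 2, Lemma \ref{cut} gives $\|y-x_*\|\le\alpha_m+\diam K$. For (L), this is at most $\alpha_m+\alpha_{\bar m}\le r$, so $\la u,x_*-y\ra\le0$. For (R), it is at most $2\alpha_m\le r$ by \eqref{diam}, so
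\[
\la u,x_*-y\ra\le2\alpha_m\,\omega(2\alpha_m)\le\alpha_m\eps_m/4 .
\]
In both cases $x_*\in K\cap H(y,u,\alpha_m,\eps_m)$.
\end{proof}

The algorithm may never reach the cell chosen in this proof. The next result describes the cells on which it settles.

\begin{proposition}\label{chain}
Suppose that some initial cell is permanent. Then there are cells $(K_j,m_j)$, $j\in\NN$, processed at iterations $k_0<k_1<\cdots$, such that $(K_0,m_0)$ is initial, $(K_{j+1},m_{j+1})$ is a child of $(K_j,m_j)$, and
\begin{equation}\label{trap}
x^k\in K_j\quad\text{for all }k\ge k_j .
\end{equation}
\end{proposition}

\begin{proof}
Children are always placed at the head of the list. Hence, once a cell has been processed, its family occupies the head of the list until it disappears.

Let $(K_0,m_0)$ be the first permanent initial cell. Finitely many cells precede it and their families disappear, so it is processed at some iteration $k_0$. Now suppose that the permanent cell $(K_j,m_j)$ is processed at iteration $k_j$. It has finitely many children, so one of them is permanent. Let $(K_{j+1},m_{j+1})$ be the first such child. The families of the children before it disappear, so it is processed at some iteration $k_{j+1}$.

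Every cell processed from iteration $k_j$ on belongs to the family of $(K_j,m_j)$. Its set is therefore contained in $K_j$, which proves \eqref{trap}.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Assume {\rm(A1)}, {\rm(A2)}, and either {\rm(A3)} or {\rm(A3$'$)}. In each of the following cases, Algorithm B generates an infinite sequence $(x^k)$ that converges in norm to a point of $S_*$:
\begin{enumerate}[label=\rm(\alph*)]
\item $X=\RR^n$, $S_\omega\ne\emptyset$ for some admissible gauge $\omega$, and variant {\rm(R)} is used;
\item $X$ is separable, $\Sloc\ne\emptyset$, and variant {\rm(L)} is used;
\item $S_0\ne\emptyset$ and variant {\rm(G)} is used.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{finite} and Proposition \ref{survive}, the sequence is well defined and infinite. Take the cells of Proposition \ref{chain}, and put $p^j:=x^{k_j}=P_{K_j}(x^0)$. In (a) and (b) the set $K_0$ is bounded, and in (c) we have $\|p^j-x^0\|\le\dist(x^0,S_0)$. So Lemma \ref{nested} applies, and $p^j\to\ox\in\bigcap_jK_j$.

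We have $m_{j+1}=m_j+1$ if the linesearch returns null at iteration $k_j$, and $m_{j+1}=m_j$ otherwise. Suppose that null occurs for only finitely many $j$. Then $m_j$ is eventually a constant $m$, and Lemma \ref{cut} gives $\|p^{j+1}-p^j\|\ge\alpha_m\eps_m^2/4$ for all large $j$. This contradicts $p^j\to\ox$. Hence null occurs for infinitely many $j$, and $m_j\to\infty$. Proposition \ref{null}, applied along these indices, yields $\ox\in S_*$.

It remains to pass from $(p^j)$ to the whole sequence. In (b) and (c) a cell has at most one child, so $k_{j+1}=k_j+1$ and $(p^j)$ is a tail of $(x^k)$. In (a), \eqref{diam} and \eqref{trap} give $\|x^k-\ox\|\le\alpha_{m_j}$ for all $k\ge k_j$, and $\alpha_{m_j}\to0$.
\end{proof}

Combining (a) with Proposition \ref{when} gives a statement in which no dual problem appears.

\begin{corollary}\label{holder}
Let $X=\RR^n$, assume {\rm(A1)--(A3)}, and use variant {\rm(R)} with $\alpha_m=2^{-m}$ and $\eps_m=1/(m+1)$. Suppose that $T$ is hypomonotone, or that it is the sum of a monotone operator and a locally H\"older point-to-point operator. Then $(x^k)$ converges to a solution if and only if $S_*\neq\emptyset$.
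\end{corollary}

The H\"older estimate is used at one solution only. The algorithm does not need to know its constant, its exponent, or where it holds.

\begin{remark}
Variant (R) may be slow. This is unavoidable: Corollary \ref{holder} covers fixed points of Lipschitz self-maps of a cube, which require exponentially many evaluations in the worst case \cite{HPV}. If $C$ is bounded, one can run (G) first. Should (G) never stop, its initial cell is permanent, and the proof of Theorem \ref{main} gives convergence to a solution. Should it stop, then $S_0=\emptyset$, and one passes to (R). In this way subdivision is used only after the dual problem has been shown to be unsolvable.
\end{remark}

\section{Examples and optimality of the assumptions}\label{sharp}

\begin{example}
Let $C=\RR^2$ and $T(x)=\partial|\cdot|(x_1)\times\{-x_2^3\}$. Then $S_*=\{0\}$, and Corollary \ref{holder} applies. The operator is not ISC. Testing with $y=x_*+(0,t)$ shows that $S_0=\Sloc=\emptyset$. The weak Minty inequality $\la u,y\ra\ge-\rho\|u\|^2$ also fails for every $\rho$: take $y=(0,t)$ and $u=(0,-t^3)$ with $t\neq0$ small.
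\end{example}

\begin{example}
The operator $T(x,\theta)=\{t(\cos\theta,\sin\theta):t\ge x\}$ on $[0,\infty)\times[0,\pi/2]$ is tested numerically in \cite{BD}. It is not locally bounded. However, $0\in S_0$, and the oracle that answers with $t=x$ satisfies (A2), so Theorem \ref{main}(c) applies. Assumption (A2) itself cannot be omitted. On $[-1,1]$, the map given by $T(x)=1/x$ for $x\ne0$ and $T(0)=1$ satisfies (A1), (A3) and $0\in S_0$, yet $S_*=\emptyset$.
\end{example}

We now compare Algorithm B with arbitrary methods. A \emph{method} on $C$ is any deterministic rule which, at step $k=1,2,\dots$, uses the first $k-1$ answers of the oracle to produce an approximation $x^k\in X$ and a query point $q^k\in C$. Its computations are unrestricted. It \emph{solves} a problem if $(x^k)$ converges to a point of $S_*$. Variant (R) is a method in this sense, if it reports its current iterate at each oracle call. Put $Q:=[-1,1]^2$.

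\begin{theorem}\label{optimal}
For a nonempty family $\Omega$ of gauges, the following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item Some method on $Q$ solves every problem in which $T$ is continuous and point-to-point and $\bigcup_{\omega\in\Omega}S_\omega\ne\emptyset$.
\item There are parameters for which every $\omega\in\Omega$ is admissible.
\item There are parameters for which variant {\rm(R)} solves, for all $n$ and all nonempty closed convex $C\subseteq\RR^n$, every problem with {\rm(A1)--(A3)} and $\bigcup_{\omega\in\Omega}S_\omega\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate. Let a method as in (i) be given. We construct an operator while the method runs. Inside a shrinking strip that the queries have missed, we move the solution from one side of $Q$ to the other.

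{\bf The strips.} Put $r_k:=10^{-k}$ and $c_0:=0$. For centres $c_k=c_{k-1}\pm3r_k$, let
\[
I_k:=(c_k-2r_k,c_k+2r_k),\qquad J_k:=[c_k-r_k,c_k+r_k].
\]
The two candidates for $I_k$ are disjoint and lie in $J_{k-1}$. At step $k\geq1$ we choose the sign so that the second coordinate $q^k_2$ of the query is not in $I_k$, preferring $+$ when possible. The centres converge to a point $c$ with $|c-c_k|\le r_k/3$. So $c$ is interior to every $J_k$, and
\begin{equation}\label{far}
t\notin J_k\ \Longrightarrow\ |t-c|\ge r_{k+1}.
\end{equation}
Let $\pi_k(t):=\min\{1,\dist(t,\RR\setminus I_k)/r_k\}$. This function equals $1$ on $J_k$ and is positive exactly on $I_k$. For $t\in[-1,1]$ define
\[
g(t):=\sum_{k\ge1}r_k^2\,\pi_{k-1}(t)\,\big(t-P_{J_k}(t)\big).
\]
The Lipschitz constants of the terms are summable, so $g$ is Lipschitz. Each term is zero or has the sign of $t-c$. If $t\ne c$, the term of the first $k$ with $t\notin I_k$ is nonzero. Therefore
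\begin{equation}\label{sign}
g(c)=0,\qquad g(t)(t-c)>0\quad\text{for }t\ne c .
\end{equation}

{\bf The stages.} Fix integers $2\le N_1<N_2<\cdots$, and put $\tau_0:=0$ and $\tau_l:=(-1)^l/N_l$. Stage $1$ begins at step $b_1:=1$. Stage $l$ ends at the first step $k\ge b_l$, if there is one, at which
\begin{equation}\label{switch}
(-1)^lx^k_1\le-1/4 .
\end{equation}
Stage $l+1$ then begins at $b_{l+1}:=k+1$. With $\psi(t):=t-P_{[-1/2,1/2]}(t)$, define
\[
s(t):=\sum_l(\tau_l-\tau_{l-1})\,\pi_{b_l}(t),\qquad T(y):=\big(\psi(y_1)+s(y_2),\ g(y_2)\big),
\]
where the sum is over the stages that begin. This sum has finitely many nonzero terms for $t\ne c$, and it telescopes for $t=c$.

We have $\pi_j(q_2^k)=0$ for all $j\ge k$. Hence $T(q^k)$ is determined by the choices made up to step $k$, and we give it as the $k$th answer. The construction is thus well defined, and it reproduces the run of the method on $T$.

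{\bf Every stage ends.} Suppose that stage $l$ does not. Then $T$ is continuous, and $s=\tau_l$ on $J_{b_l}$. The nondecreasing function $\psi+\tau_l$ has the unique zero $\zeta:=-(-1)^l(1/2+1/N_l)\in[-1,1]$. For $y\in Q$ with $y_2\in J_{b_l}$,
\[
\la T(y),y-(\zeta,c)\ra=(\psi(y_1)+\tau_l)(y_1-\zeta)+g(y_2)(y_2-c)\ge0 .
\]
So $(\zeta,c)\in\Sloc$, and by (i) the sequence $(x^k)$ converges to some $z\in S_*$. Testing \eqref{prob} at $z$ with $y=(z_1,c)$ gives $z_2=c$, by \eqref{sign}. Testing next with $y=(\zeta,c)$ gives $z_1=\zeta$. Then \eqref{switch} holds for all large $k$, a contradiction.

Thus, for every choice of $(N_l)$, all stages end. By \eqref{switch}, the sequence $(x^k)$ diverges.

{\bf The parameters.} The number $b_{l+1}$ depends only on $N_1,\dots,N_l$. For $N\ge2$, let $\kappa(N)$ be the largest value of $b_{l+1}$ over the finitely many strings $2\le N_1<\dots<N_l=N$, of any length. The string $2,3,\dots,N$ shows that $\kappa(N)\ge N$. We claim that every $\omega\in\Omega$ satisfies
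\begin{equation}\label{claim}
\omega(r_{\kappa(N)+1})<1/N\quad\text{for all large }N .
\end{equation}
If not, carry out the construction with a sequence $(N_l)$ of integers that violate this inequality. Then $s(c)=\lim_l\tau_l=0$. Any $t\in J_1\setminus\{c\}$ lies in $J_{b_l}\setminus J_{b_{l+1}}$ for some $l$, and there $s(t)$ is a convex combination of $\tau_l$ and $\tau_{l+1}$. By \eqref{far},
\[
|s(t)|\le1/N_l\le\omega(r_{\kappa(N_l)+1})\le\omega(r_{b_{l+1}+1})\le\omega(|t-c|).
\]
In particular $s$ is continuous at $c$. Away from $c$ it is a locally finite sum, so $T$ is continuous. For $x_*:=(0,c)$ and $y\in Q$ with $y_2\in J_1$,
\[
\la T(y),y-x_*\ra=\psi(y_1)y_1+s(y_2)y_1+g(y_2)(y_2-c)\ge-\omega(\|y-x_*\|)\,\|y-x_*\| .
\]
So $x_*\in S_\omega$, although $(x^k)$ diverges. This contradicts (i) and proves \eqref{claim}. Now (ii) holds with $\alpha_m:=r_{\kappa(m+8)+1}/2$ and $\eps_m:=8/(m+8)$.
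\end{proof}

Condition (ii) holds for every countable family $\{\omega_i\}$. It suffices to take $\eps_m=1/(m+1)$ and $\alpha_m\le2^{-m}$ so small that $8\omega_i(2\alpha_m)\le\eps_m$ for $i\le m$. It fails for the family of all gauges, so $S_\omega$ cannot be replaced by $S_*$ in Theorem \ref{main}(a), for any algorithm.

\begin{corollary}\label{nocont}
No method on $Q$ solves every problem with a continuous point-to-point operator, although all these problems have solutions.
\end{corollary}

\begin{proof}
Solutions exist by \cite{HS}. If such a method existed, Theorem \ref{optimal} would give parameters for which all gauges are admissible. But $\omega(t):=\sup\{\eps_m:2\alpha_m\le t\}$, with $\omega(0):=0$, is a gauge that violates \eqref{admissible}.
\end{proof}

Next we show that, without convex values, single elements of $T(y)$ do not suffice, even under all the hypotheses of \cite{BD}.

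\begin{corollary}\label{noconvex}
For every method on $C=\RR^3$ there are a locally bounded, OSC and ISC operator with nonempty compact values and $S_0\ne\emptyset$, and an oracle for it, such that the method does not solve the problem.
\end{corollary}

\begin{proof}
Let $F:Q\to\RR^2$ be continuous. For $w\in\RR^2$ put
\[
\rho(w):=\|w-P_Q(w-F(P_Q(w)))\| .
\]
This function is continuous, and its zeros are the solutions of the variational inequality for $F$ on $Q$. Choose a zero $w_*$ and put $z_*:=(w_*,0)$. For $z=(w,t)\in\RR^2\times\RR$, define
\[
T(z):=\{u\in\RR^3:\|u\|=\rho(w),\ \la u,z-z_*\ra\ge0\}.
\]
This operator is locally bounded and OSC, with nonempty compact values. It is ISC at $z\ne z_*$, because the radius and the axis of the hemisphere $T(z)$ vary continuously. It is ISC at $z_*$, because $\rho(w)\to0$ as $w\to w_*$. Moreover, $z_*\in S_0$ and $S_*=\{(w,t):\rho(w)=0\}$.

Let the oracle answer $(0,0,\rho(w))$ if $t\ge0$, and $(0,0,-\rho(w))$ otherwise. Each answer is computed from one value of $F$, without knowledge of $w_*$. If a method solved all these problems, the first two coordinates of its approximations would give a method on $Q$ that contradicts Corollary \ref{nocont}.
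\end{proof}

Finally, finite dimension is needed in Theorem \ref{main}(a), even for linear gauges.

\begin{proposition}
No method on $C=\ell_2$ solves every problem in which $T$ is point-to-point and Lipschitz and $S_*\ne\emptyset$.
\end{proposition}

\begin{proof}
Choose the strips and the stages as in the proof of Theorem \ref{optimal}, using the first two coordinates. Let $l(k)$ be the stage that contains step $k$. Define $T(z):=(\rho(z),0,0,\dots)$, where
\begin{align*}
h_k(z)&:=2^{-l(k)}\big(1+(-1)^{l(k)}z_1\big)-\sup_{i\ge k+2}|z_i|,\\
\rho(z)&:=\big|g(P_{[-1,1]}(z_2))\big|+\sum_{k\ge1}r_k^2\,\pi_k(z_2)\,P_{[0,1]}(h_k(z)).
\end{align*}
The Lipschitz constants of the terms are summable, and $T(q^k)$ is again determined at step $k$. The set $S_*$ consists of the points with $z_2=c$ and $h_k(z)\le0$ for all $k$.

This set is nonempty. Put $z_2=c$. Put $z_1=-(-1)^l$ if some stage $l$ never ends, and $z_1=0$ otherwise. Put $z_{b_{j+1}+1}=2^{1-j}$ for every stage $j$ that ends, and let the remaining coordinates be zero. Then $z\in\ell_2$ and $h_k(z)\le0$ for all $k$.

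If all stages end, $(x_1^k)$ diverges. If stage $l$ never ends, letting $k\to\infty$ in $h_k(z)\le0$ shows that $(-1)^lz_1\le-1$ on $S_*$, whereas $(-1)^lx_1^k>-1/4$ for $k\ge b_l$. The method fails in both cases.
\end{proof}

\section{Conclusions}\label{conclu}

Algorithm B converges as a whole sequence for convex-valued point-to-set operators, using one element per evaluation, and it needs neither inner-semicontinuity nor a dual solution. In finite dimension the dual problem is replaced by \eqref{relaxed}, and no deterministic method handles a family of error terms that Algorithm B cannot. Our analysis is theoretical: it assumes exact convex projections, gives no rate for the outer iteration, and has not been tested numerically. It would be useful to find orderings of the cells that make variant (R) efficient on structured problems. We also leave open whether Theorem \ref{optimal} extends to randomized methods.

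\begin{thebibliography}{99}\small

\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

\bibitem{AH} D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, \emph{J. Optim. Theory Appl.} 121 (2004).

\bibitem{BZN} M.-R. Bai, S.-Z. Zhou and G.-Y. Ni, On the generalized monotonicity of variational inequalities, \emph{Comput. Math. Appl.} 53 (2007).

\bibitem{BLMP} V. Brattka, S. Le Roux, J. S. Miller and A. Pauly, The Brouwer fixed point theorem revisited, in \emph{Pursuit of the Universal}, Springer, 2016.

\bibitem{BD} R. S. Burachik and R. D\'iaz Mill\'an, A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569; \emph{Set-Valued Var. Anal.} 28 (2020).

\bibitem{DDJ} J. Diakonikolas, C. Daskalakis and M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, \emph{Proc. AISTATS}, 2021.

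\bibitem{DM} R. D\'iaz Mill\'an, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

\bibitem{DK} B. V. Dinh and D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, \emph{J. Comput. Appl. Math.} 302 (2016).

\bibitem{HS} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115 (1966).

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989).

\bibitem{IS} C. Izuchukwu and Y. Shehu, New inertial projection methods for solving multivalued variational inequality problems beyond monotonicity, \emph{Netw. Spat. Econ.} 21 (2021).

\bibitem{K98} I. V. Konnov, A combined relaxation method for variational inequalities with nonlinear constraints, \emph{Math. Program.} 80 (1998).

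\bibitem{K01} I. V. Konnov, \emph{Combined Relaxation Methods for Variational Inequalities}, Springer, 2001.

\bibitem{P} S. A. Piyavskii, An algorithm for finding the absolute extremum of a function, \emph{USSR Comput. Math. Math. Phys.} 12 (1972).

\bibitem{Si} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).

\bibitem{SFJ} A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.} 341 (2008).

\bibitem{Tr} S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, \emph{Studia Math.} 37 (1971).

\bibitem{W} P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, \emph{Math. Programming Stud.} 3 (1975).

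\bibitem{YH} M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, \emph{Comput. Optim. Appl.} 60 (2015).

\end{thebibliography}
\end{document}
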